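\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Rlin}{R^*_{\mathrm{lin}}}

\begin{document}
\title{Multi-Access Coded Caching with Secure Delivery: Networks Whose Optimal Initial Slope\\ Requires Nonlinear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyclic multi-access coded caching network with $K$ users, $N$ files and $L<K$ caches per user is considered, in which the broadcast must be perfectly secret from a wiretapper. Let $c=K^2-(K-L)(K-L+1)/2$ and assume $NL>c$, which holds whenever $L\geq K/2$ and $N\geq 2K$. It is shown that every scheme with memory $M$ and rate $R$ satisfies $M\geq 1+(N/c-1/K)(K-R)$, and that linear schemes over any finite field obey such a bound with a strictly larger coefficient. When $L\geq2$ and either $L=K-1$ or $K-L+1$ divides $K$, nonlinear schemes with zero error and perfect secrecy are constructed that approach the smaller coefficient. For these networks, this determines the slope of the optimal trade-off at the minimum memory $M=1$, and shows that linear codes cannot attain it. For $L=K-1\geq2$ and $N\geq K+2$, the scheme of Namboodiri and Rajan gives the entire optimal linear trade-off if and only if $N\geq K^2+K-1$. For all these $N\geq K+2$ its first segment can be improved, but by at most $1/20$ of a file in memory.
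\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, a server with $N$ files fills caches of size $M$ files before the demands are known, and later serves $K$ users by one broadcast of size $R$ files. In the multi-access model of \cite{HKD} there are $K$ caches on a cycle, and each user reads $L$ consecutive ones. Under uncoded placement, the trade-off is known within a factor of 2 for $L\geq K/2$, and exactly in several cases, including $L=K-1$ and $(K-L+1)\mid K$ \cite{ReK}. Lower bounds for arbitrary placement are given in \cite{NaR2}.

Secure delivery requires the broadcast to be independent of the files. It was introduced for dedicated caches in \cite{STC}, and the case of uncoded placement was settled for $N\geq K$ in \cite{BATV}. Namboodiri and Rajan \cite{NaR} brought it to the cyclic multi-access network. For $N\geq K$, they showed that $M\geq1$ is necessary, and gave a linear scheme in which every transmission is padded with a key that is spread over the caches. For $L\geq K/2$ and $N\geq2K$, their rate is within a factor of 6 of the optimal insecure rate under uncoded placement. Secure delivery in the combinatorial topology is studied in \cite{ChR}. The work \cite{FLLK} finds the exact cyclic trade-off for $L=K-1$ under a different requirement, namely that no user learns anything about the files it did not request.

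A key that pads a multicast transmission must be available to all its receivers. If they share no cache, the key is stored with redundancy, as in \cite{NaR}. In this paper, we ask whether that redundancy is necessary. Near $M=1$, the answer can depend on whether the code is linear. With $c$ as in the abstract, our contributions are the following.
\begin{itemize}
\item For $NL\geq c$, a lower bound is proved for all secure schemes, with no restriction on the placement (Section \ref{Results}, Theorem \ref{Thm:Lower}).
\item If moreover $L\geq2$, and $L=K-1$ or $(K-L+1)\mid K$, a nonlinear scheme shows that this bound has the exact slope at $M=1$ (Theorem \ref{Thm:Scheme} and Section \ref{Scheme}).
\item For $NL>c$, linear schemes are shown to be bounded away from that slope (Theorem \ref{Thm:Linear}).
\item For $L=K-1\geq2$ and $N\geq K+2$, the optimal linear slope is found, and the possible improvement over \cite{NaR} is bounded at every rate. For $N\geq K^2+K-1$, the entire linear trade-off is determined (Theorem \ref{Thm:Last}).
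\end{itemize}

The general converse combines the user-by-user argument of \cite{YMA} with the sliding-window inequality \cite{JML}, which was applied to this network in \cite{NaR2}. The linear converses use intersections of subspaces as common information \cite{HRSV}, as was done for coded caching in \cite{CaX}. Our use of carries in modular arithmetic is related to the $\mathbb{Z}_4$ network code of \cite{DFZ}, and Lemma \ref{Lem:Table} is a zero-error relative of the covering argument in \cite{Wyn}. Keys are superposed on cached file contents, for a different purpose, in \cite{YaT}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $Y_A=(Y_i:i\in A)$. User and cache indices are taken modulo $K$, and $\mathcal{L}_k=\{k,\dots,k+L-1\}$, where $1\leq L<K$. Throughout,
\begin{equation*}
r=K-L,\qquad S=\frac{r(r+1)}{2},\qquad c=K^2-S,\qquad \mu=\frac Nc-\frac1K .
\end{equation*}
We call $(K,L)$ \textit{admissible} if $L\geq2$ and either $r=1$ or $(r+1)\mid K$. In that case $L>K/2$, and $g=2K/(r+1)$ is an integer with $g\geq3$ and $gS=Kr$.

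\section{Preliminaries}
\subsection{Multicast Groups}
Call $(k,j)$ a \textit{missing pair} if $j\notin\mathcal{L}_k$, that is, if $j=k-i$ for some $i\in[r]$. The next lemma underlies the known insecure rate $S/K$ at $M=N/K$ \cite{ReK,SaR}. We include its short proof.
\begin{lem}\label{Lem:Groups}
If $(K,L)$ is admissible, the missing pairs can be partitioned into $S$ groups of size $g$ such that $j'\in\mathcal{L}_k$ whenever $(k,j)$ and $(k',j')$ are distinct pairs of one group.
\end{lem}
\begin{IEEEproof}
If $r=1$, take a single group. If $(r+1)\mid K$, group the pairs by the set of the two residues of $k$ and $j$ modulo $r+1$. These residues are distinct, and we get $S$ groups of size $g$. Suppose that $(k,j)$ and $(k',j')$ are in one group and $j'\notin\mathcal{L}_k$. Then $j'\not\equiv k$, so $j'\equiv j$ and $k'\equiv k$. As $j,j'\in\{k-r,\dots,k-1\}$, we have $j'=j$. Then $k,k'\in\{j+1,\dots,j+r\}$, so $k'=k$.
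\end{IEEEproof}

\subsection{Tables of Decoding Rules}
The following lemma turns a counting estimate into a perfectly secure code. In its application, $\omega$ is the library, $\xi$ is the randomness of the server and $\theta$ is a decoding rule.
\begin{lem}\label{Lem:Table}
Let $\Omega,\Xi,\Theta$ be finite nonempty sets with a relation ``$\theta$ fits $(\omega,\xi)$'' such that
\begin{itemize}
\item[(i)] for each $\omega$ and $\theta$, there is at most one $\xi$ for which $\theta$ fits $(\omega,\xi)$;
\item[(ii)] for each $(\omega,\xi)$, a uniformly random $\theta$ fits with probability at least $p>0$.
\end{itemize}
Let $T=\lceil\frac{2}{p|\Xi|}\ln(4|\Xi|^2|\Omega|)\rceil$. Then there is a $|\Xi|\times T$ table with entries in $\Theta$ having the following property. For every $\omega$, there is a bijection from $\Xi$ to the rows, under which the row of $\xi$ contains an entry that fits $(\omega,\xi)$.
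\end{lem}
\begin{IEEEproof}
Put $n=|\Xi|$ and draw the entries independently and uniformly. Suppose that there is no such bijection for $\omega$. By Hall's theorem, there are a set $U$ of rows and a set $A\subseteq\Xi$, with $|U|+|A|=n+1$, such that no entry in $U$ fits $(\omega,\xi)$ for any $\xi\in A$. By (i) and (ii), a given entry fits for some $\xi\in A$ with probability at least $p|A|$. Let $s=\min(|U|,|A|)\geq1$. A given $(U,A)$ is thus an obstruction with probability at most $e^{-pT|U||A|}\leq e^{-spnT/2}$. At most $2n^{2s}$ choices of $(U,A)$ have a given $s$. So the table fails with probability at most
\begin{equation*}
2|\Omega|\sum_{s\geq1}\left(n^2e^{-pnT/2}\right)^s\leq 2|\Omega|\sum_{s\geq1}(4|\Omega|)^{-s}<1 .
\end{equation*}
\end{IEEEproof}

\section{System Model}
We use the $(K,L,N)$ network of \cite{NaR}, with $N\geq K$. The files $\bW=(W_1,\dots,W_N)$ are independent and uniform on $\mathbb{F}_2^F$, and the server has private randomness independent of them. In the \textit{placement phase}, it computes the cache contents $\bZ=(Z_1,\dots,Z_K)$, each of at most $MF$ bits. In the \textit{delivery phase}, a demand vector $\mathbf{d}\in[N]^K$ becomes public, and the server broadcasts $X^{\mathbf{d}}$, of at most $RF$ bits. A scheme is \textit{secure} if, for every $\mathbf{d}$,
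\begin{align}
\text{[Decodability]}\quad & H(W_{d_k}\mid Z_{\mathcal{L}_k},X^{\mathbf{d}})=0\quad\forall k\in[K],\label{Dec}\\
\text{[Security]}\quad & I(X^{\mathbf{d}};\bW)=0.\label{Sec}
\end{align}
A pair $(M,R)$ is \textit{securely achievable} if it is a limit of the pairs of secure schemes. The least such $R$ is denoted by $R_s^*(M)$. By memory sharing, $R_s^*$ is convex.

A scheme is \textit{linear} if the files and the randomness are uniform vectors over a finite field, and every $Z_j$ and $X^{\mathbf{d}}$ is a linear function of them. The field and the lengths are arbitrary, and files and keys may be coded together in any way. The corresponding optimal rate is $\Rlin(M)$. None of our lower bounds depends on the file alphabet.

\section{Main Results}\label{Results}
We first state the lower bound, and then the scheme that matches its slope.
\begin{thm}\label{Thm:Lower}
If $NL\geq c$, every secure $(K,L,N)$ scheme satisfies
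\begin{equation}\label{Lower}
M\geq1+\mu(K-R).
\end{equation}
\end{thm}
The proof is in Appendix \ref{appA}. Since $(1,K)$ is achievable \cite{NaR}, it follows that $R_s^*(1)=K$ when $NL\geq c$.

The bound can be rewritten as $M\geq\frac Nc(K-R)+\frac RK$. The first term is the data memory in the low-memory bound of \cite[Theorem 3]{ReK} for insecure uncoded placement. The second is the key memory needed if there is one key bit per transmitted bit, and each key bit is stored only once in the whole network.

\begin{thm}\label{Thm:Scheme}
Let $(K,L)$ be admissible, $N\geq K$ and $q=g-1$. For every integer $t\geq1$ and every sufficiently large integer $\kappa$, the pair
\begin{equation}\label{Point}
M=1+\frac{c\mu+\beta}{\Phi},\qquad R=K-\frac{c-\beta}{\Phi}
\end{equation}
is securely achievable, where $\Phi=Nt+\kappa+\frac cK$ and $\beta=Sq\log_q\left(1+\frac{q-1}{q^t}\right)$. If also $NL\geq c$, the right derivative of $R_s^*$ at $M=1$ equals $-1/\mu$.
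\end{thm}
The construction is given in Section \ref{Nonlinear}.

\begin{thm}\label{Thm:Linear}
If $NL>c$, there is a $\gamma>0$, depending only on $(K,L,N)$, such that every linear secure scheme satisfies
\begin{equation}\label{LinLower}
M\geq1+(\mu+\gamma)(K-R).
\end{equation}
If also $(K,L)$ is admissible, then $R_s^*(M)<\Rlin(M)$ for all $M>1$ close enough to 1.
\end{thm}
The proof is in Appendix \ref{appB}.

For $L=K-1$ we can say more. Put
\begin{equation*}
M_1=\frac NK+\frac1{K(K-1)},\qquad \gamma_0=\frac{1}{K(K-1)(K^2-1)},\qquad \alpha=\min\left\{1,\frac{(K-1)N}{K(K^2-2)}\right\}.
\end{equation*}
The binary linear scheme of \cite[Theorem 1]{NaR} achieves the piecewise linear function $R_0(M)$ with corners $(1,K)$, $(M_1,\frac1K)$ and $(\frac N{K-1},0)$. Its first segment lies on the line $M=1+(\mu+\gamma_0)(K-R)$.

\begin{thm}\label{Thm:Last}
Let $L=K-1\geq2$ and $N\geq K+2$.
\begin{enumerate}
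\item $R_s^*(M)=\Rlin(M)=R_0(M)$ for $M_1\leq M\leq\frac N{K-1}$.
\item Every linear secure scheme satisfies \eqref{LinLower} with $\gamma=\alpha\gamma_0$, and $\Rlin$ meets this bound on an interval $[1,M']$ with $M'>1$. In particular, $\Rlin=R_0$ on all of $[1,\frac N{K-1}]$ if and only if $N\geq K^2+K-1$.
\item $R_s^*(M)<R_0(M)$ for every $1<M<M_1$.
\item At any rate in $[0,K]$, the memory that a secure scheme saves over $R_0$ is at most $\frac{K-2}{(K-1)^2(K^2-K-1)}\leq\frac1{20}$.
\end{enumerate}
\end{thm}
The proof is in Appendix \ref{appC}.

\begin{exmp}
Take the $(3,2,N)$ network of \cite[Example 1]{NaR} with $N=11$. Here $\mu=\frac{25}{24}$ and $\mu+\gamma_0=\frac{17}{16}$. The scheme of \cite{NaR} is optimal among linear schemes, and its initial slope is $-\frac{16}{17}$. The optimal initial slope is $-\frac{24}{25}$. Already for $t=6$, the pair \eqref{Point} has $\frac{M-1}{K-R}<1.054<\frac{17}{16}$.

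The idea is as follows. Let $w_j\in\{0,\dots,m-1\}$ be wanted by the user who misses cache $j$. That cache stores $z_j=2w_j+\nu_j \bmod 2m$, where the noise $\nu_j$ is uniform on $\{0,\dots,m-1\}$. The noise covers only half of $\mathbb{Z}_{2m}$, so $z_j$ carries one bit about $w_j$. If the three noises had a common value $\sigma$, the server could send
\begin{equation*}
x=z_1+z_2+z_3-\sigma=2(w_1+w_2+w_3)+2\sigma \pmod{2m}.
\end{equation*}
Each user subtracts the two symbols it sees and obtains $2w_j$. The term $2\sigma$ is uniform on the even residues, so it is a perfect pad. Equal noises would again be a replicated key. The actual scheme therefore uses long independent noise vectors. At delivery it permutes their coordinates so that they agree up to offsets in $\{0,1\}$, and these offsets carry further file bits.
\end{exmp}

Before describing the schemes, we dispose of the demands in which a file is repeated.
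\begin{prop}\label{Prop:Repeat}
Let $L>K/2$. Suppose that a file consists of an even number $F'$ of symbols of $\mathbb{Z}_q$, and that each cache holds its own independent uniform key of at least $(1-\frac1{2K})F'$ symbols. Then every demand with a repeated file can be served securely, by one-time pads, at rate $K-\frac12$.
\end{prop}
\begin{IEEEproof}
Take two users with the same demand, and a cache that both read. The first half of their file is sent once, with key symbols from that cache. Every other symbol needed by a user $k$ is sent to it separately, with a key symbol from a cache in $\mathcal{L}_k$. In total, $(K-\frac12)F'$ symbols are sent, and we must assign distinct key symbols to them.

Consider a nonempty set of these symbols, in which the separately sent ones belong to $u$ users, and put $u'=\min(u+1,K)$. The set has at most $(u'-\frac12)F'$ elements. Since $L\geq2$, it may draw on at least $u'$ caches, which hold at least $(u'-\frac12)F'$ key symbols. Hall's theorem gives the assignment.
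\end{IEEEproof}

\section{Secure Multi-Access Coded Caching Schemes}\label{Scheme}
\subsection{The Nonlinear Scheme (Proof of Theorem \ref{Thm:Scheme})}\label{Nonlinear}
Let $m=q^t$, and let the block length $B$ be a multiple of $2gqm$. Sizes are counted in $q$-ary digits, and $O(\cdot)$ refers to $B\to\infty$. Let $\mathcal{T}$ be the set of vectors in $\{0,\dots,m-1\}^B$ in which all values occur equally often. Then $|\mathcal{T}|=m^Bq^{-O(\log B)}$.

\textit{a) Placement Phase}: File $W_n$ is divided into
\begin{itemize}
\item subfiles $w_{n,j}\in\{0,\dots,m-1\}^B$ for $j\in[K]$,
\item subfiles $v_{n,i}\in\mathbb{Z}_q^{B(g-1)/g}$ for $i\in[r]$,
\item a remainder $P_n$ of $((N-K)t+\kappa+L)B$ digits.
\end{itemize}
As $r/g=S/K$, the total length is $\Phi B$. The server draws independent uniform vectors $\nu_{n,j}\in\mathcal{T}$. Cache $j$ stores
\begin{equation*}
z_{n,j}=qw_{n,j}+\nu_{n,j}\in\mathbb{Z}_{qm}^B\qquad\text{for all }n\in[N].
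\end{equation*}
It also stores its own uniform key $\mathbb{K}_j\in\mathbb{Z}_q^{\kappa B}$, and a uniform key $\mathbb{K}_0\in\mathbb{Z}_T$ that is the same in all caches. The number $T$ is fixed below. All noises and keys are independent. Let $\omega\in\Omega$ denote the library, and let $\xi\in\Xi$ consist of all the $\nu_{n,j}$ and $\mathbb{K}_1,\dots,\mathbb{K}_K$. Thus $|\Xi|=|\mathcal{T}|^{NK}q^{\kappa KB}$.

\textit{b) Decoding Rules}: Fix a demand with distinct entries. To the missing pair $(k,j)$ with $j=k-i$, attach $w_{d_k,j}$, $\nu_{d_k,j}$, $z_{d_k,j}$ and $v_{d_k,i}$. Different pairs receive different noise vectors. In each cache, $r$ of the vectors $z_{n,j}$ are attached to pairs, and we call the other $N-r$ \textit{spare}.

Let $G=\mathbb{Z}_m^{(N-r)B}\times\mathbb{Z}_q^{\kappa B}$. Let $Y_k\in G$ consist of the spare vectors of cache $k$, reduced modulo $m$, and of $\mathbb{K}_k$. Define
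\begin{equation*}
\Pi_k=\left(P_{d_k},\ (w_{d_k,j}\bmod m/q)_{j\in\mathcal{L}_k}\right).
\end{equation*}
This string has $((N-r)t+\kappa)B$ digits, and we regard it as an element of $G$. For $j\in\mathcal{L}_k$, it determines $qw_{d_k,j}\bmod m$. Together with $z_{d_k,j}$, this gives $\nu_{d_k,j}$ and then $w_{d_k,j}$. So user $k$ recovers its file once it knows $\Pi_k$ and the subfiles $w,v$ attached to its $r$ missing pairs.

Partition the coordinates $[B]$ into $g$ equal blocks $I_1,\dots,I_g$. Within a group of Lemma \ref{Lem:Groups}, number the pairs $1,\dots,g$, and write $w_i,\nu_i,z_i,v_i$ for the vectors attached to pair $i$. A \textit{rule} $\theta\in\Theta$ consists of
\begin{itemize}
\item an element $o_k\in G$ for each user $k$;
\item for each group, a vector $x\in\mathbb{Z}_{qm}^B$, permutations $\pi_1,\dots,\pi_g$ of the coordinates, and $a_1,\dots,a_g\in\mathbb{Z}_q^{B(g-1)/g}$.
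\end{itemize}
Under this rule, user $k$ outputs $o_k-Y_k$ for $\Pi_k$. In each group, the user of pair $i$ reads $z_{i'}$ for all $i'\neq i$, which is possible by Lemma \ref{Lem:Groups}. It writes
\begin{equation*}
x-\sum_{i'\neq i}\pi_{i'}z_{i'}=q\hat w_i+e_i\pmod{qm},\qquad \hat w_i\in\{0,\dots,m-1\}^B,\quad e_i\in\{0,\dots,q-1\}^B .
\end{equation*}
It outputs $\pi_i^{-1}\hat w_i$ for $w_i$, and $a_i+e_i|_{[B]\setminus I_i}\bmod q$ for $v_i$. We say that $\theta$ fits $(\omega,\xi)$ if all outputs of all users are correct.

Put $\sigma=\sum_i\pi_iz_i-x$. The vector computed for pair $i$ is $\pi_iz_i-\sigma$. Hence the output for $w_i$ is correct exactly when
\begin{equation}\label{Align}
\pi_i\nu_i=\sigma+e_i\pmod{qm}.
\end{equation}
We now verify the two conditions of Lemma \ref{Lem:Table}.

\textit{Condition (i).} Suppose that $\theta$ fits $(\omega,\xi)$. We recover $\xi$ from $\omega$ and $\theta$. Summing \eqref{Align} over a group and using $g-1=q$, we get
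\begin{equation}\label{Sum}
x=q\sum_i\pi_iw_i+q\sigma+\sum_ie_i\pmod{qm}.
\end{equation}
The vectors $v_i$ and $a_i$ determine $e_i$ outside $I_i$. So, at each coordinate, all but one of the digits of $e_1,\dots,e_g$ are known. Reducing \eqref{Sum} modulo $q$ gives the remaining one. Now \eqref{Sum} gives $\sigma\bmod m$. Then \eqref{Align} gives $\nu_i\bmod m$, and hence $\nu_i$. Finally, $Y_k=o_k-\Pi_k$ gives $\mathbb{K}_k$ and the spare noises of cache $k$.

\textit{Condition (ii).} Fix $(\omega,\xi)$ and a group. Let $\mathcal{E}_i$ be the set of $\tilde e\in\{0,\dots,q-1\}^B$ such that all $mq$ pairs of values occur equally often in $(\nu_i,\tilde e)$. Then $|\mathcal{E}_i|=q^{B-O(\log B)}$. Fix $\tilde e_i\in\mathcal{E}_i$ for each $i\in[g]$. The integer vectors $\nu_i-\tilde e_i$ are permutations of one another, and their entries lie in a set of $m+q-1$ values. For a uniformly random rule:
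\begin{itemize}
\item the $g$ vectors $\pi_i(\nu_i-\tilde e_i)$ coincide with probability at least $(m+q-1)^{-(g-1)B}$;
\item given this, $\sigma$ equals their common value modulo $qm$ with probability $(qm)^{-B}$, and then $e_i=\pi_i\tilde e_i$ and \eqref{Align} holds;
\item given both, all the $v_i$ are output correctly with probability $q^{-(g-1)B}$.
\end{itemize}
Different tuples $(\tilde e_i)$ give disjoint events, because the rule and the cache contents determine $\pi_i^{-1}e_i$. Summing over the $q^{gB-O(\log B)}$ tuples, all outputs of the group are correct with probability at least
\begin{equation*}
m^{-gB}\left(1+\frac{q-1}{m}\right)^{-qB}q^{-O(\log B)}.
\end{equation*}
Each $o_k$ is correct with probability $1/|G|$. The $S$ groups and the $K$ elements $o_k$ use independent parts of the rule, and $gS=Kr$. So (ii) holds with
\begin{equation*}
p=m^{-NKB}q^{-\kappa KB}q^{-\beta B-O(\log B)}=|\Xi|^{-1}q^{-\beta B-O(\log B)}.
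\end{equation*}
Since $\ln(4|\Xi|^2|\Omega|)=O(B)$, Lemma \ref{Lem:Table} gives a table with $\log_qT\leq\beta B+O(\log B)$. The table is public. It may depend on the demand, but $T$ does not.

\textit{c) Delivery Phase}: For a demand with distinct entries, the server uses the bijection that belongs to the actual library $\omega$. It sends the index of the row of $\xi$ without encryption. It also sends the column of a fitting entry in that row, added to $\mathbb{K}_0$ modulo $T$. All users look up this rule and decode without error.

For large $\kappa$, we have $\kappa\geq(1-\frac1{2K})\Phi$, and the rate in \eqref{Point} is at least $K-\frac12$. All other demands are then served by Proposition \ref{Prop:Repeat}.

\textit{Proof of Secure Delivery}: For every fixed $\omega$, the row index is a bijective function of the uniform variable $\xi$, and $\mathbb{K}_0$ is uniform and independent of $\xi$. So the transmission is uniform on $[|\Xi|]\times\mathbb{Z}_T$, whatever $\omega$ is. The transmission in Proposition \ref{Prop:Repeat} is also uniform for every $\omega$. Hence \eqref{Sec} holds for any distribution of the library. In particular, binary files of $F=\lfloor\Phi B\log_2q\rfloor$ bits can be embedded in the $q$-ary ones.

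\textit{Memory and Rate}: As $B\to\infty$, we achieve
\begin{equation*}
M=\frac{N(t+1)+\kappa+\beta}{\Phi},\qquad R=\frac{K(Nt+\kappa)+\beta}{\Phi},
\end{equation*}
which is \eqref{Point}. Now let $NL\geq c$. By Theorem \ref{Thm:Lower}, $R_s^*(1)=K$ and the right derivative at 1 is at least $-1/\mu$. By convexity, it is at most $-(c-\beta)/(c\mu+\beta)$. Since $\beta\to0$ as $t\to\infty$, Theorem \ref{Thm:Scheme} follows.\hfill$\blacksquare$

\subsection{A Linear Scheme for $L=K-1$}\label{LinScheme}
This binary scheme is used in Theorem \ref{Thm:Last} when $\alpha<1$. Sizes are counted in packets of $2K$ bits.

\textit{a) Placement Phase}: File $W_n$ consists of subfiles $w_{n,1},\dots,w_{n,K}$ of $K-1$ packets each, packets $e_{n,1},\dots,e_{n,K-1}$, and a remainder $P_n$ of $\kappa+\frac{N-K}K$ packets. Put $e_{n,K}=0$, and draw independent uniform packets $\nu_1,\dots,\nu_N$. Cache $j$ stores $w_{n,j}$ and $z_{n,j}=e_{n,j}\oplus\nu_n$ for all $n$, together with its own key of $\kappa$ packets.

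\textit{b) Delivery Phase}: Let the demands be distinct, and let $n_j$ be the demand of the user who misses cache $j$. Put $(Y_1,\dots,Y_{K-1})=\bigoplus_jw_{n_j,j}$ and $Y_K=Y_1\oplus\dots\oplus Y_{K-1}$. The server sends $Y_j\oplus z_{n_j,j}$ for all $j\in[K]$. The user who misses cache $j$ obtains $Y_i$ for all $i\neq j$, and hence $Y_j$, $w_{n_j,j}$ and $z_{n_j,j}$. It then has $e_{n_j,i}=z_{n_j,i}\oplus z_{n_j,K}$ for all $i$.

The remainder $P_{d_k}$ is padded with the key of cache $k$ and, for each of the $N-K$ unrequested files $n$, with the $k$th of $K$ equal parts of $z_{n,k}$. Every transmitted bit contains exactly one random bit, and no random bit is used twice. So \eqref{Sec} holds. For large $\kappa$, the other demands are covered by Proposition \ref{Prop:Repeat}.

A file, a cache and the transmission have $K^2-2+\kappa+\frac NK$, $NK+\kappa$ and $N+K\kappa$ packets, respectively. Therefore $R<K$ and
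\begin{equation}\label{LinRatio}
\frac{M-1}{K-R}=\frac{N(K^2-1)}{K^2(K^2-2)}-\frac1K=\mu+\frac{(K-1)N}{K(K^2-2)}\gamma_0 .
\end{equation}

\section{Conclusion}
For admissible $(K,L)$ and $NL>c$, we have found the slope of the optimal secure trade-off at $M=1$. To first order, each key bit needs to be stored only once, and this requires nonlinear codes. For $L=K-1\geq2$ and $N\geq K^2+K-1$, the scheme of \cite{NaR} is the best linear scheme but is not optimal. The gain there is numerically small, and our decoding tables come from a probabilistic argument. The construction reaches the slope of \eqref{Lower} only in a limit. We do not know whether \eqref{Lower} is met on an interval of positive length, or what the optimal slope is for the remaining values of $L$.

\appendices
\section{Proof of Theorem \ref{Thm:Lower}}\label{appA}
Entropies are measured in files, and $X$ is the transmission for $\mathbf{d}=(1,\dots,K)$. Shifting the user and cache labels cyclically and permuting the file labels turns a secure scheme into a secure scheme, and preserves linearity. A bar denotes the average over all these relabellings. Put
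\begin{equation*}
h(\ell,t)=\bar H(Z_{[\ell]}\mid W_{[t]}),\qquad f(\ell,t)=h(\ell,t)/\ell .
\end{equation*}
By symmetry and the independence of the files, we have two standard properties.
\begin{itemize}
\item[(P1)] $h(\ell,t)-h(\ell-1,t)=\bar H(Z_\ell\mid Z_{[\ell-1]},W_{[t]})$ is nonincreasing in $\ell$. Hence so is $f(\ell,t)$.
\item[(P2)] $h(\ell,t-1)-h(\ell,t)=\bar I(W_t;Z_{[\ell]},W_{[t-1]})$ is nondecreasing in $t$.
\end{itemize}
Let $\rho=\bar I(X;\bZ,\bW)$, so that $\rho\leq R$. By \eqref{Sec},
\begin{equation}\label{Key}
\rho=\bar I(X;\bZ\mid\bW)\leq h(K,N).
\end{equation}

For $s\in[K]$, let $\ell_s=\min(s+L-1,K)$ and $x_s=f(\ell_s,s-1)-f(\ell_s,s)$. Note that $\sum_s\ell_s=c$, $\ell_r=K-1$ and $\ell_{r+1}=K$. Expand $\rho$ by the chain rule in the order
\begin{equation*}
Z_{[L]},\,W_1,\,Z_{L+1},\,W_2,\,\dots,\,W_r,\,Z_K,\,W_{r+1},\,\dots,\,W_N .
\end{equation*}
By \eqref{Dec}, the term of $W_s$ for $s\leq K$ is $\bar H(W_s\mid Z_{[\ell_s]},W_{[s-1]})=1-\ell_sx_s$. We also retain the terms
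\begin{equation*}
\epsilon=\bar I(X;Z_K\mid Z_{[K-1]},W_{[r]}),\qquad \epsilon'=\bar I(X;\bW\mid\bZ,W_{[K]}),
\end{equation*}
and obtain
\begin{equation}\label{Chain}
\rho\geq K-\sum_{s=1}^K\ell_sx_s+\epsilon+\epsilon'.
\end{equation}

We have $f(L,0)\leq M$, and (P1) gives $f(\ell_{s+1},s)\leq f(\ell_s,s)=f(\ell_s,s-1)-x_s$. By induction, this proves the first inequality in
\begin{equation}\label{Budget}
M-\sum_{i<s}x_i\ \geq\ f(\ell_s,s-1)\ \geq\ (N-s+1)x_s+f(\ell_s,N)\ \geq\ (N-s+1)x_s+\frac\rho K .
\end{equation}
The second follows from (P2), and the third from (P1) and \eqref{Key}. Let $\Delta_s\geq0$ be the difference between the two ends of \eqref{Budget}. With $y=(M-\rho/K)/N$,
\begin{equation}\label{Slack}
\Delta_s=\sum_{i<s}(y-x_i)+(N-s+1)(y-x_s).
\end{equation}

Define $\Lambda_s=\frac1{N-s+1}\sum_{i=s}^K\ell_i$ for $s\in[K]$, $\Lambda_{K+1}=0$ and $\lambda_s=\Lambda_s-\Lambda_{s+1}$. Then
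\begin{equation}\label{Weights}
(N-s+1)\lambda_s+\Lambda_{s+1}=\ell_s .
\end{equation}
For $s<K$, we have $(N-s)\Lambda_{s+1}\leq c-sL\leq(N-s)L$. So $\Lambda_{s+1}\leq L\leq\ell_s$ and $\lambda_s\geq0$ for all $s$. If $NL>c$, all $\lambda_s$ are positive. By \eqref{Slack} and \eqref{Weights}, $\sum_s\lambda_s\Delta_s=cy-\sum_s\ell_sx_s$. Substituting in \eqref{Chain} gives
\begin{equation}\label{Master}
\frac cN\big[M-1-\mu(K-\rho)\big]=cy-(K-\rho)\geq\sum_s\lambda_s\Delta_s+\epsilon+\epsilon'\geq0 .
\end{equation}
Since $\mu\geq\frac1L-\frac1K>0$ and $\rho\leq R$, this proves \eqref{Lower}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm:Linear}}\label{appB}
We keep the notation of Appendix \ref{appA}, and put
\begin{equation*}
J=\bar I(X;\bZ),\qquad D_t=Kh(K-1,t)-(K-1)h(K,t)=K(K-1)\big[f(K-1,t)-f(K,t)\big]\geq0 .
\end{equation*}
Linearity is used only in the following lemma.
\begin{lem}\label{Lem:Rank}
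Every linear secure scheme satisfies
\begin{itemize}
\item[(a)] $(1-r/N)D_0\leq D_r$;
\item[(b)] $J\leq D_N+K\epsilon$;
\item[(c)] if $r=1$, then $J\leq D_0+\tau(D_1-D_0)+K\epsilon$ for every real $\tau\in[K,N]$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Identify each variable with the space of linear forms, in the files and the randomness, that it determines. Entropy is then normalized dimension, and \eqref{Sec} says that $X\cap\bW=0$. Let $V_j=\sum_{i\neq j}Z_i$. For $A\subseteq[N]$, put
\begin{equation*}
E_A=\bZ\cap\bigcap_{j}(V_j+W_A).
\end{equation*}
This is the kernel of the map $\bZ\to\bigoplus_j(\bZ+W_A)/(V_j+W_A)$. The map is onto, since $Z_j$ maps onto the $j$th summand and to zero in the others. Also $E_A\cap W_A=\bZ\cap W_A$. Hence
\begin{equation}\label{DimE}
H(E_A\mid W_A)=\dim E_A-\dim(\bZ\cap W_A)=H(\bZ\mid W_A)-\sum_jH(\bZ\mid V_j,W_A),
\end{equation}
and the average of this quantity is $D_{|A|}$. In particular, $C=E_\emptyset$ has dimension $D_0$.

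(a) As $C\subseteq E_A$, we have $D_r\geq\bar H(C\mid W_{[r]})$. As in (P2), $\bar H(C\mid W_{[t]})$ is concave in $t$. It equals $D_0$ at $t=0$ and is nonnegative at $t=N$. This proves (a).

(b) Let $Q=X\cap\bZ$, which has dimension $I(X;\bZ)$. Let $A_j$ be the set of files demanded by the $r$ users who miss cache $j$. For example, $A_K=[r]$. Since $Q$ is a function of $X$ and also of $\bZ$, the codimension of $Q\cap(V_j+W_{A_j})$ in $Q$ is
\begin{equation*}
H(Q\mid V_j,W_{A_j})\leq I(X;Z_j\mid V_j,W_{A_j}).
\end{equation*}
The right side has average $\epsilon$. Thus $Q'=Q\cap\bigcap_j(V_j+W_{A_j})$ has average dimension at least $J-K\epsilon$. On the other hand, $Q'\subseteq E_{[N]}$ and $Q'\cap\bW=0$. So $\dim Q'\leq H(E_{[N]}\mid\bW)=D_N$.

(c) Now each $A_j$ consists of one file in $[K]$. Write $u\in Q'$ as $\sum_j\zeta_j$ with $\zeta_j\in Z_j$. Then $\zeta_j\in u+V_j\subseteq V_j+W_{A_j}$, and $\zeta_j\in V_i$ for $i\neq j$. So $\zeta_j\in E_{A_j}$. For $\tau\in\{K,N\}$, it follows that
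\begin{equation*}
Q'\oplus\bigoplus_{n\leq\tau}(\bZ\cap W_n)\subseteq\sum_{n\leq\tau}E_{\{n\}} .
\end{equation*}
The sum on the left is direct because $Q'\cap\bW=0$. Every $E_{\{n\}}$ contains $C$, so the right side has dimension at most $D_0+\sum_{n\leq\tau}(\dim E_{\{n\}}-D_0)$. Averaging and using \eqref{DimE} gives (c) for $\tau=K$ and $\tau=N$, and hence for all $\tau$ between them.
\end{IEEEproof}

Let $NL>c$ and $\delta=M-1-\mu(K-\rho)\geq0$. In what follows, the constants in $O(\delta)$ depend only on $(K,L,N)$. All $\lambda_s$ are positive, so \eqref{Master} shows that $\epsilon$, $\epsilon'$ and all $\Delta_s$ are $O(\delta)$. By \eqref{Slack} and induction, $x_s=y+O(\delta)$ for all $s$. From the derivation of \eqref{Budget},
\begin{equation*}
\Delta_1\geq M-f(L,0),\qquad \Delta_r\geq f(K-1,N)-f(K,N),\qquad \Delta_{r+1}\geq f(K-1,r)-f(K,r).
\end{equation*}
So $D_N$ and $D_r$ are $O(\delta)$. By Lemma \ref{Lem:Rank}, $D_0$ and $J$ are also $O(\delta)$.

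The increments $\eta_\ell=h(\ell,0)-h(\ell-1,0)$ are nonincreasing, so
\begin{equation*}
D_0=\sum_{\ell=1}^K(\eta_\ell-\eta_K)\geq\eta_1-\eta_K\geq f(L,0)-f(K,0).
\end{equation*}
Hence $f(K,0)\geq M-O(\delta)$. The first inequality of \eqref{Budget} with $s=K$ gives $f(K,K)\leq M-\sum_sx_s$. Therefore
\begin{equation*}
\bar I(W_{[K]};\bZ)=K\big[f(K,0)-f(K,K)\big]\geq K^2y-O(\delta).
\end{equation*}
By the chain rule and \eqref{Dec},
\begin{equation*}
\rho=J+\bar H(W_{[K]}\mid\bZ)+\epsilon'\leq K-K^2y+O(\delta).
\end{equation*}
But $\rho\geq K-cy$ by \eqref{Master}, and $K^2-c=S\geq1$. So $y\leq O(\delta)$, and $K-\rho\leq cy\leq\delta/\gamma$ for some $\gamma=\gamma(K,L,N)>0$. Thus $M-1\geq(\mu+\gamma)(K-\rho)\geq(\mu+\gamma)(K-R)$. The last assertion of the theorem now follows from Theorem \ref{Thm:Scheme}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm:Last}}\label{appC}
Here $r=1$ and $c=K^2-1<NL$. Put
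\begin{equation*}
a=h(K-1,0)-h(K-1,1),\qquad b=h(K,0)-h(K,1),\qquad \phi=\frac{h(K,1)-h(K,N)}{N-1}.
\end{equation*}
By (P2), $b\leq\phi$ and $\sum_{s\geq2}\ell_sx_s=h(K,1)-h(K,K)\leq(K-1)\phi$. Also $\ell_1x_1=a$. So the term of $W_1$ in the expansion of $\rho$, and \eqref{Chain}, give respectively
\begin{equation}\label{TwoBounds}
\rho\geq1-a,\qquad K-\rho\leq a+(K-1)\phi-\epsilon .
\end{equation}

\textit{Part 1.} Let $X'$ be the transmission when every user demands $W_1$. By \eqref{Dec} and \eqref{Sec},
\begin{equation*}
(K-1)M\geq\bar H(Z_{[K-1]}\mid X')=1+\bar H(Z_{[K-1]}\mid X',W_1).
\end{equation*}
This demand is invariant under shifts, so the argument of (P1) gives $\bar H(Z_{[K-1]}\mid X',W_1)\geq\frac{K-1}K\bar H(\bZ\mid X',W_1)$. By \eqref{Sec}, for every $\ell$,
\begin{equation*}
\bar H(Z_{[\ell]}\mid X',W_1)\geq\bar I(Z_{[\ell]};\bW\mid X',W_1)=\bar I(Z_{[\ell]},X';\bW\mid W_1)\geq h(\ell,1)-h(\ell,N).
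\end{equation*}
The right side is at least $(N-1)a$ for $\ell=K-1$, by (P2), and equals $(N-1)\phi$ for $\ell=K$. With $u=\frac{(K-1)M-1}{N-1}$, we get $a\leq u$ and $(K-1)\phi\leq Ku$. By \eqref{TwoBounds}, every secure scheme satisfies
\begin{align}
(K-1)M+(N-1)R&\geq N,\label{High}\\
(K^2-1)M+(N-1)R&\geq NK+1.\label{Mid}
\end{align}
The second segment of $R_0$ meets \eqref{High} with equality, which proves Part 1.

\textit{Part 2.} By the definition of $D_0$ and \eqref{Key},
\begin{equation}\label{Memory}
K(K-1)M\geq Kh(K-1,0)\geq D_0+(K-1)\big[b+(N-1)\phi+\rho\big].
\end{equation}
Since user 1 decodes $W_1$,
\begin{equation*}
J\geq\bar I(X;Z_K\mid Z_{[K-1]})=\bar I(W_1,X;Z_K\mid Z_{[K-1]})=b-a+\epsilon .
\end{equation*}
Also $D_1-D_0=(K-1)b-Ka$. For a linear scheme and $\tau\in[K,N]$, Lemma \ref{Lem:Rank}(c) therefore gives
\begin{equation}\label{Dzero}
D_0\geq\alpha D_0\geq\alpha\big[(\tau K-1)a-(\tau(K-1)-1)b-(K-1)\epsilon\big].
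\end{equation}
Choose $\tau$ by
\begin{equation}\label{Tau}
\alpha\big[\tau(K^2-1)-K\big]=(K-1)N .
\end{equation}
Then $\tau=K$ if $\alpha<1$, and $K\leq\tau\leq N$ if $\alpha=1$. Moreover,
\begin{equation*}
\alpha(\tau(K-1)-1)\geq\alpha(K^2-K-1)\geq K-1 .
\end{equation*}
The last step is clear for $\alpha=1$. For $\alpha<1$, it follows from $N\geq K+2$ and $(K+2)(K^2-K-1)\geq K(K^2-2)$.

Substitute \eqref{Dzero} in \eqref{Memory}. We have just shown that the coefficient of $b$ is nonpositive, so $b$ may be replaced by $\phi$. By \eqref{Tau}, the coefficient of $\phi$ then becomes $(K-1)\alpha(\tau K-1)$. Using $\tau K-1\geq K-1$ and \eqref{TwoBounds}, we obtain
\begin{equation*}
K(K-1)M-(K-1)\rho\geq\alpha(\tau K-1)\big[a+(K-1)\phi-\epsilon\big]\geq\alpha(\tau K-1)(K-\rho).
\end{equation*}
Rearranging, and using \eqref{Tau} once more,
\begin{equation*}
M-1\geq\left[\frac{\alpha(\tau K-1)}{K(K-1)}-\frac1K\right](K-\rho)=(\mu+\alpha\gamma_0)(K-\rho)\geq(\mu+\alpha\gamma_0)(K-R).
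\end{equation*}
If $\alpha=1$, the first segment of $R_0$ meets this bound. If $\alpha<1$, then by \eqref{LinRatio} it is met by memory sharing between $(1,K)$ and the scheme of Section \ref{LinScheme}, which is strictly better than $R_0$ for $M>1$ near 1. Finally, $\alpha=1$ exactly when $N\geq K^2+K-1-\frac1{K-1}$. For $K\geq3$, this means $N\geq K^2+K-1$.

\textit{Part 3.} By Theorem \ref{Thm:Scheme}, $R_s^*<R_0$ at points arbitrarily close to $M=1$. Memory sharing with $(M_1,\frac1K)$ extends this to all of $(1,M_1)$.

\textit{Part 4.} For $R\leq\frac1K$ there is no saving, by \eqref{High}. For $\frac1K\leq R\leq K$, the scheme of \cite{NaR} uses memory $M_0=1+(\mu+\gamma_0)(K-R)$. By \eqref{Lower} and \eqref{Mid},
\begin{equation*}
(K^2-1)(M_0-M)\leq\min\left\{\frac{K-R}{K(K-1)},\ \frac{(K-2)(KR-1)}{K-1}\right\}.
\end{equation*}
The first term decreases with $R$ and the second increases. They are equal at $R=\frac K{K^2-K-1}$, where their value is $\frac{(K-2)(K+1)}{(K-1)(K^2-K-1)}$. Dividing by $K^2-1$ gives the stated bound, which equals $\frac1{20}$ for $K=3$ and is smaller for $K\geq4$.\hfill$\blacksquare$

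\end{document}
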